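# Estimating Racial Disparities When Calibration Is Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** When race is unobserved, racial disparities are often estimated from Bayesian Improved Surname Geocoding (BISG) probabilities. McCartan et al. (2025) argue that these probabilities must be calibrated but need not be precise, provided that surname is unrelated to the outcome given race and location. We ask how much precision is needed to do without that proviso. We allow arbitrary race-specific effects of surname and of location, together with an interaction of any given size, and determine the minimax risk up to constants at every sample size. The result covers all nondegenerate Census tables with two racial groups, and any number of groups under a rank condition. The risk is governed by the effective resistances of electrical networks built from the tables, and it is attained by weights built from electrical flows. In the absence of interaction, root-$N$ estimation is possible if and only if the random walks on these networks are transient. This can happen even when disparities are identified only at infinity. When names and locations have Dirichlet racial compositions and are equally informative, the threshold is that each explain half of the variance of race. At exactly one half, root-$N$ estimation is possible if and only if there are at least four racial groups.

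***Keywords*** race imputation • BISG • exclusion restriction • identification at infinity • effective resistance

## 1 Introduction

Many of the records used to study racial disparities in lending, taxation and voting do not contain race. Analysts commonly substitute BISG probabilities, which are computed from surname and residence location (Elliott et al., 2008). Weighting outcomes by these probabilities is generally biased when race predicts the outcome given name and location (Chen et al., 2019).

McCartan et al. (2025) remove this bias by treating surname as an instrument for race. Their method, Bayesian Instrumental Regression for Disparity Estimation (BIRDiE), assumes that surname and outcome are independent given race and location. It performs about as well with county-level as with block-level probabilities. They conclude that calibration matters far more than predictive precision.

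Later work keeps an exclusion restriction of this kind, both in building new race probabilities (Chasalow et al., 2026) and in deriving identification results and efficiency bounds (Kurbucz, 2026a,b). Without one, the available methods give bounds (Kallus et al., 2022; Elzayn et al., 2025). The restriction can fail, however. Employers respond to names (Oreopoulos, 2011), and names carry information about intermarriage (Dasanaike, 2026). The remedy offered by McCartan et al. requires the analyst to know a low-dimensional summary of surname through which all such effects operate.

We ask whether precision can replace the exclusion restriction, and how much of it is required. In Section 2, we let every surname and every location have its own effect within every racial group, and bound only their interaction. In Section 3, we turn the Census tables into electrical networks whose vertices are groups of names and groups of locations. These networks answer the question:

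- Their effective resistances determine the minimax risk, with constants that do not depend on the sample size or on the numbers of names and locations (Theorem 3.2).
- A weighted mean, with weights computed from electrical flows, attains this risk (Section 3.2).
- Without interaction, root-$N$ estimation is possible exactly when the associated random walks are transient. In that case there is an unbiased estimator with finite variance (Corollary 3.3).

In Section 4, we compute the rates, including logarithmic factors, for racial compositions of Dirichlet type and find a sharp threshold in precision. In this family, disparities are identified only through arbitrarily extreme names and locations. Parameters identified in this way usually converge slowly (Chamberlain, 1986; Khan and Tamer, 2010). The closest earlier analysis is that of Jochmans et al. (2017), who identify a mixture with unknown components from the tails of one measurement and obtain slower than parametric rates. We find that alternating between the tails of two measurements can restore the parametric rate. Section 5 concludes, and the appendix contains the proofs.

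Several of our tools are borrowed. Variances are effective resistances in block designs and other linear models on graphs (Tjur, 1991; Jochmans and Weidner, 2019). Recurrence is tied to a different statistical property, admissibility, by Brown (1971) and Eaton (1992). Linear estimators and two-point lower bounds are known to match for linear functionals over convex classes (Donoho, 1994). The flow criterion for transience is due to Lyons (1983), and we use the method of random paths as presented by Lyons and Peres (2016). Our contributions are the reduction of the latent-race problem to these networks and the rates that follow from it.

## 2 Bias of the Existing Methodology

In this section, we introduce a model with name effects and isolate the bias that they cause.

### 2.1 Setup and BISG Probabilities

We observe $N$ independent copies of $(Y,G,S)$, where $Y\in[0,1]$ is the outcome, $G$ is location together with any covariates, and $S$ is surname. Race $R\in\{1,\dots,k\}$, with $k\ge2$, is unobserved. The sets of locations and names may be finite or infinite. We write $\mathbb E_r$ for expectation given $R=r$. The targets are the means $\mu_r=\mathbb E_rY$, whose differences are the racial disparities.

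For a set $A$ of locations and a set $B$ of names, let
$$q_r=\mathbb P(R=r),\qquad q_{A|r}=\mathbb P(G\in A\mid R=r),\qquad q_{B|r}=\mathbb P(S\in B\mid R=r).$$
The *racial compositions* of a location and of a name are the vectors $u(g)$ and $v(s)$ with entries
$$u_r(g)=\mathbb P(R=r\mid G=g),\qquad v_r(s)=\mathbb P(R=r\mid S=s).$$
We maintain the two standard BISG assumptions throughout.

**Assumption ACC** (Data accuracy). *The distributions of $(R,G)$ and $(R,S)$ are known.*

**Assumption CI-SG** (Conditional independence of name and location). *$S\perp\!\!\!\perp G\mid R$.*

The BISG probabilities are then
$$P_r=\mathbb P(R=r\mid G,S)=\frac{u_rv_r}{q_r\lambda},\qquad \lambda=\sum_l\frac{u_lv_l}{q_l}.\tag{1}$$
Here $\lambda$ is the density of $(G,S)$ with respect to the product of its marginal distributions. We also maintain that names and locations are each informative about race, and that BISG is not perfect.

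**Assumption REL** (Relevance). *For some $\delta\in(0,1)$, all eigenvalues of $\Sigma_G=\mathbb E[uu^\top]$ and $\Sigma_S=\mathbb E[vv^\top]$ are at least $\delta$, and $\max_r\mathbb E[P_r(1-P_r)]\ge\delta$.*

In particular, $q_r\ge\delta$ and $k\le1/\delta$. Until Section 4, the constants implicit in $\lesssim$ and $\asymp$ depend only on $\delta$.

### 2.2 Bias under Name Effects

Let $\alpha_r(G)=\mathbb E_r[Y\mid G]$ and $\beta_r(S)=\mathbb E_r[Y\mid S]-\mu_r$. Both are bounded by one in absolute value. Define the interaction $\iota_r$ by
$$\mathbb E_r[Y\mid G,S]=\alpha_r(G)+\beta_r(S)+\iota_r(G,S).\tag{2}$$
By Assumption CI-SG, $\iota_r$ is the residual from the least-squares projection onto additive functions within group $r$. Our only assumption on the outcome bounds this residual by a given $\Delta\in[0,1/2]$.

**Assumption INT** (Bounded interaction). *$\mathbb E[\iota_R(G,S)^2]\le\Delta^2$.*

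The exclusion restriction of BIRDiE implies $\beta_r=\iota_r=0$. Setting $\Delta=0$ leaves every name effect $\beta_r$ free, and setting $\Delta=1/2$ imposes no restriction at all. We study the minimax risk
$$M(N,\Delta)=\inf_{\hat\mu}\ \sup\ \max_r\ \mathbb E(\hat\mu_r-\mu_r)^2 .$$
The supremum is over conditional distributions of $Y$ given $(R,G,S)$ that satisfy Assumption INT, with the Census tables held fixed.

Call a bounded function $\psi$ of $S$ an *$r$-contrast* if $\mathbb E_l\psi=\mathbf 1\{l=r\}$ for every $l$, and likewise for functions of $G$. Two examples are
$$\phi_r(g)=q_r\big(\Sigma_G^{-1}u(g)\big)_r,\qquad \psi_r(s)=q_r\big(\Sigma_S^{-1}v(s)\big)_r,$$
both bounded by $1/\delta$. The $r$th population coefficient in the regression of $Y$ on $v(S)$ is $\mathbb E[\psi_rY]/q_r$. This regression is the surname-only form of the least-squares estimator of McCartan et al.

**Proposition 2.1** (Bias from name effects). *Let $L_{jr}=q_j\mathbb E_j[\psi_r\beta_j]$. Then*
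$$\mathbb E[\psi_rY]=q_r\mu_r+\sum_{j\ne r}(L_{jr}-L_{rj}).$$

We call $L_{jr}$ the *leakage* from group $j$ to group $r$. Under the exclusion restriction all leakages vanish, so the parametric rate is attainable however imprecise BISG may be.

Without the restriction, leakage can be undetectable. Suppose that all entries of $u$ and $v$ are bounded away from zero, and let $Y$ be a fair coin. For small $t$, add
$$h_r=t\,\frac{u_j(G)}{q_ju_r(G)}\qquad\text{and}\qquad h_j=-t\,\frac{v_r(S)}{q_rv_j(S)}\tag{3}$$
to the success probabilities of groups $r$ and $j$. By (1), $P_rh_r+P_jh_j=0$, so the observed distribution is unchanged. Yet $\mu_r$ moves by $t/q_r$. This is a linear form of the non-uniqueness of mixtures with two measurements (Hall and Zhou, 2003).

Precision helps because the ratios in (3) are large for distinctive names and segregated locations, while outcomes are bounded. The perturbation must be tapered off there, and the tapering is visible in the data. The next section measures how visible it must be.

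## 3 The Proposed Methodology

In this section, we construct one network for each leakage, use flows in that network to estimate the leakage, and show that no estimator does better by more than a constant factor.

### 3.1 A Network of Names and Locations

Partition the locations, up to a null set, into countably many *strata* of positive probability. We require that $u_l(g)\le4u_l(g')$ for all $l$ whenever $g$ and $g'$ share a stratum. Partition the names in the same way using $v$. Dyadic binning of the compositions always gives such partitions, and for finite tables so do single locations and single names.

**Assumption RNK** (Rank within strata). *Either $k=2$, or the following holds. For each location stratum $A$, let $\xi$ have entries $u_l(G)/\mathbb E[u_l\mid G\in A]$, indexed by the $l$ with $q_{A|l}>0$. All eigenvalues of $\Gamma_A=\mathbb E[\xi\xi^\top\mid G\in A]$ are at least $\delta$. The same is true of each name stratum.*

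Fix an ordered pair $j\ne r$. The vertices of its network are the location strata $A$ with $q_{A|j}>0$, the name strata $B$ with $q_{B|r}>0$, and a root $o$. The root is an extra name vertex that stands for the set of all names. Join each location vertex $A$ to each name vertex $B$, including the root, by an edge of conductance
$$c(A,B)=\frac{(q_{A|j}\,q_{B|r})^2}{\mathbb P(G\in A,\ S\in B)}.\tag{4}$$
The edge is omitted if the denominator is zero. Assign to the strata the likelihood ratios
$$\rho_A=\frac{q_{A|r}}{q_{A|j}},\qquad \rho_B=\frac{q_{B|j}}{q_{B|r}}.$$
The *ground* $Z_\varepsilon$ is the set of strata with $\rho\le\varepsilon$. It consists of the locations where group $r$ is rare relative to group $j$, and the names for which the reverse is true. The root is never grounded.

A *flow* assigns a current $\theta(A,B)\in\mathbb R$, directed from $B$ to $A$, to finitely many edges. Its net inflows are $D(A)=\sum_B\theta(A,B)$ and $D(B)=-\sum_A\theta(A,B)$. It is a *unit flow to $Z$* if $D(o)=-1$, $D\ge0$ on $Z$, and $D=0$ elsewhere. The energy of a flow and the *effective resistance* are
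$$\mathcal E(\theta)=\sum_{A,B}\frac{\theta(A,B)^2}{c(A,B)},\qquad \Omega_{jr}(\varepsilon)=\inf\{\mathcal E(\theta):\theta\text{ is a unit flow to }Z_\varepsilon\},$$
with $\inf\emptyset=\infty$. The resistance is nonincreasing in $\varepsilon$ and does not involve the outcome.

### 3.2 The Flow Estimator

Let $\phi(G)$ be a $j$-contrast and $\psi(S)$ an $r$-contrast. Conditioning on race and applying Assumption CI-SG gives
$$\mathbb E\big[\phi\psi\,(\alpha_R+\beta_R)\big]=q_r\mathbb E_r[\phi\alpha_r]+q_j\mathbb E_j[\psi\beta_j].\tag{5}$$
The first term on the right does not depend on $\psi$, and the second does not depend on $\phi$. Alternating sums of these moments along a path therefore telescope. If the path starts at $\psi=\psi_r$, the term left at its start is $L_{jr}$. If it ends in the ground, the term left at its end is small.

To use this identity, we attach a $j$-contrast to each location vertex:
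$$\phi_A=\begin{cases}\mathbf 1_A\,(\Gamma_A^{-1}\xi)_j/q_{A|j}&\text{if }k\ge3,\\ \mathbf 1_A/q_{A|j}-\rho_A\phi_r&\text{if }k=2\text{ and }\rho_A\le1,\\ \phi_j&\text{if }k=2\text{ and }\rho_A>1.\end{cases}$$
Define $r$-contrasts $\psi_B$ in the same way, exchanging locations with names and $j$ with $r$. Put $\psi_o=\psi_r$. A flow $\theta$ then determines the weight
$$w_{jr}(g,s)=\sum_{A,B}\theta(A,B)\,\phi_A(g)\,\psi_B(s).\tag{6}$$

**Proposition 3.1** (Variance and bias of flow weights). *Under Assumptions RNK and INT, every unit flow $\theta$ to $Z_\varepsilon$ satisfies*
$$\mathbb E[w_{jr}^2]\lesssim\mathcal E(\theta),\qquad \big|\mathbb E[w_{jr}Y]-L_{jr}\big|\lesssim\varepsilon+\Delta\sqrt{\mathcal E(\theta)}.$$

Subtracting the estimated leakages gives the *flow estimator*
$$\hat\mu_r=\frac1N\sum_{i=1}^NW_r(G_i,S_i)\,Y_i,\qquad W_r=\frac1{q_r}\Big\{\psi_r-\sum_{j\ne r}(w_{jr}-w_{rj})\Big\}.\tag{7}$$
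In a finite network, the flow of least energy for a given $\varepsilon$ is the electrical current, which solves one linear system. The weights can thus be computed before any outcome is seen.

### 3.3 Minimax Risk and Transience

Our main result shows that the flow estimator is optimal up to a constant.

**Theorem 3.2** (Minimax risk). *Under Assumptions ACC, CI-SG, REL and RNK, for all $N\ge1$ and $\Delta\in[0,1/2]$,*
$$M(N,\Delta)\ \asymp\ \max_{j\ne r}\ \inf_{\varepsilon>0}\Big\{\Big(\frac1N+\Delta^2\Big)\Omega_{jr}(\varepsilon)+\varepsilon^2\Big\}.\tag{8}$$
*The constants depend only on $\delta$. The upper bound is attained by (7), and the lower bound does not require Assumption RNK.*

Sampling noise and interaction are amplified by the same resistance, so (8) also serves as a sensitivity analysis for additivity.

Now consider the random walk that starts at the root and crosses edges with probability proportional to their conductance. It stops if it reaches a stratum with $\rho=0$. The walk is *transient* if, with positive probability, it never returns to the root.

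**Corollary 3.3** (Necessary and sufficient condition for the parametric rate). *Under the assumptions of Theorem 3.2, the following are equivalent.*

1. *The walk is transient for every ordered pair $j\ne r$.*
2. *$\liminf_{N\to\infty}N\,M(N,0)<\infty$.*
3. *There are weights $W_r(G,S)$ with $\mathbb E[W_r^2]<\infty$ such that $\mathbb E[W_rY]=\mu_r$ for every $r$ and every outcome without interaction.*
4. *$M(N,\Delta)/(N^{-1}+\Delta^2)$ is bounded over all $N$ and $\Delta$.*

In the transient case with $\Delta=0$, the sample mean of $W_rY$ is thus unbiased and asymptotically normal, whatever the name effects are. Ordinary standard errors apply to it.

### 3.4 The Role of the Rank Condition

Assumption RNK is vacuous for two groups, but it cannot simply be dropped for three. Take three equally large groups and three locations, each shared equally by two of the groups. Take finitely many names, all with positive compositions. Every network has a location with $\rho=0$ adjacent to the root, so all resistances are bounded. However, the perturbation
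$$h_1=-t\,v_3/v_1,\qquad h_2=t\,v_3/v_2,\qquad h_3=t\,(u_1-u_2)/u_3\quad(\text{with }0/0=0)$$
satisfies $\sum_lP_lh_l=0$ and moves $\mu_1$ by $-t$.

When some strata violate the rank condition, Proposition 3.1 still applies to every flow that avoids them.

## 4 Application to Dirichlet Racial Compositions

To see how much precision transience requires, we evaluate (8) for compositions with power-law behavior near the boundary of the simplex. Constants in this section may depend on the distributions of $u$ and $v$.

### 4.1 Rates of Convergence

**Assumption POW** (Power-law compositions). *The vectors $u(G)$ and $v(S)$ have densities on the simplex that lie between positive constant multiples of $\prod_lu_l^{\gamma_l-1}$ and of $\prod_lv_l^{\eta_l-1}$, respectively, where all $\gamma_l,\eta_l>0$.*

Smaller exponents mean more segregated locations and more distinctive names. For each pair $j\ne r$, define
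$$\tau=\gamma_r+\eta_j+\sum_{l\ne j,r}\min(\gamma_l,\eta_l),\qquad \zeta=\min(\gamma_r,\eta_j),\qquad d=\#\{l\ne j,r:\gamma_l=\eta_l\}.$$
When $\tau>1$, put $\nu=\min(\tau-1,\zeta)$. Let $a$ equal $d$, $d+1$ or $0$ according as $\tau-1$ is less than, equal to or greater than $\zeta$.

**Theorem 4.1** (Rates under power-law compositions). *Under Assumption POW, Assumptions REL and RNK hold for a suitable stratification and some $\delta$. As $\varepsilon\to0$, each resistance has the order shown below. As $N\to\infty$, $M(N,0)$ has the order of the largest risk over the pairs $j\ne r$.*

| Regime | $\Omega_{jr}(\varepsilon)$ | Risk |
|---|---|---|
| $\tau<1$, or $\tau=1$ and $d\ge2$ | $1$ | $1/N$ |
| $\tau=1$ and $d=1$ | $\log\log(1/\varepsilon)$ | $(\log\log N)/N$ |
| $\tau=1$ and $d=0$ | $\log(1/\varepsilon)$ | $(\log N)/N$ |
| $\tau>1$ | $\varepsilon^{-\nu}\log^{-a}(1/\varepsilon)$ | $(N\log^aN)^{-2/(2+\nu)}$ |

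In every row, the means are identified only at infinity. If we discard the names and locations with some racial share below a positive cutoff, however small, then perturbation (3) applies to those that remain.

The case $k=2$ shows how the first row is nonetheless possible. Let $A_m$ and $B_m$ be strata with $\rho\asymp2^{-m}$. A flow that goes straight to the ground, which amounts to using one tail alone, has energy of order $\varepsilon^{-\gamma_r}$ or $\varepsilon^{-\eta_j}$. The path $o,A_0,B_0,A_1,B_1,\dots$ instead gives
$$w_{jr}=\phi_{A_0}\psi_r+\sum_{m\ge0}(\phi_{A_{m+1}}-\phi_{A_m})\,\psi_{B_m}.$$
The $m$th term is largest for people whose name suggests one race and whose location suggests the other. Such people are rare, and the second moment of the term is only $O(2^{(\tau-1)m})$. The series therefore converges in mean square when $\tau<1$.

### 4.2 A Threshold in Predictive Precision

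If the compositions are exactly Dirichlet, their means must equal $q$. Hence $u\sim\mathrm{Dirichlet}(\kappa_Gq)$ and $v\sim\mathrm{Dirichlet}(\kappa_Sq)$ for some $\kappa_G,\kappa_S>0$. Location then explains a fraction $1/(1+\kappa_G)$ of the variance of each race indicator, and surname explains a fraction $1/(1+\kappa_S)$.

**Corollary 4.2** (Precision threshold). *Suppose that the compositions are Dirichlet.*

1. *If names and locations explain the same fraction of variance, then $M(N,0)\asymp1/N$ if and only if that fraction exceeds $1/2$, or equals $1/2$ and $k\ge4$. At $1/2$, the risk has order $(\log N)/N$ for $k=2$ and $(\log\log N)/N$ for $k=3$.*
2. *If $\kappa_G\ne\kappa_S$, then $M(N,0)\asymp1/N$ if and only if*
$$q_{\max}\max(\kappa_G,\kappa_S)+(1-q_{\max})\min(\kappa_G,\kappa_S)<1,\qquad q_{\max}=\max_rq_r.$$

The dependence on $k$ parallels Pólya's theorem on lattice walks. At the threshold in part 1, current spreads through a cone of dimension $k-1$, and the resistance of this cone is finite from dimension three onward.

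Two remarks, both verified in the appendix, clarify the scope of these results. First, the phase transition does not require infinite tables. For $k=2$, the same rates hold for tables with $O(\log N)$ names and locations. Second, the number $1/2$ is specific to the Dirichlet family, in which variance and tails are linked. With logistic-normal compositions, the walks are never transient, however much variance is explained.

## 5 Discussion

Under the exclusion restriction of BIRDiE, the precision of race predictions affects only the constant in the risk. Once names have effects of their own, precision determines the rate, and the relevant measure of it is an effective resistance.

### 5.1 Recommendations for Practitioners

- **Compute the resistances before choosing a level of geography.** Two sets of BISG probabilities can perform alike under the exclusion restriction and still differ greatly in robustness to name effects. The curves $\Omega_{jr}(\varepsilon)$ measure this difference without outcome data.
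- **Use estimated leakage to check the exclusion restriction.** This check needs no grouping of surnames by ancestry. Its bias is bounded explicitly in (10) below.
- **Examine cells in which name and location disagree.** They receive the largest weights, so errors in the Census tables or in Assumption CI-SG are a particular concern there.

### 5.2 Limitations and Future Research

Our results are theoretical. We have not computed resistances for actual Census tables, and we have not optimized the constants. The analysis also takes both BISG assumptions as exact, and extending (8) to estimated or misspecified tables is the most important next step. For three or more groups, it remains open to find an equally explicit formula when Assumption RNK fails.

## Appendix A Proofs of Propositions

### A.1 Proof of Proposition 2.1

Since $\mathbb E_l\psi_r=\mathbb E[\psi_rv_l]/q_l=\mathbf 1\{l=r\}$, we have
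$$\mathbb E[\psi_rY]=\sum_lq_l\,\mathbb E_l[\psi_r(\mu_l+\beta_l)]=q_r\mu_r+\sum_lL_{lr}.$$
Also $\Sigma_S\mathbf 1=q$, so $\sum_j\psi_j=q^\top\Sigma_S^{-1}v=1$. Hence $\sum_jL_{rj}=q_r\mathbb E_r\beta_r=0$. Substituting $L_{rr}=-\sum_{j\ne r}L_{rj}$ gives the result. ∎

### A.2 Proof of Proposition 3.1

Write $\|f\|_{p,l}=(\mathbb E_l|f|^p)^{1/p}$.

**Lemma A.1.** *Each $\phi_A$ is a $j$-contrast. For finitely many nonzero coefficients $x_A$, every group $l$, and $p\in\{1,2\}$,*
$$\Big\|\sum_Ax_A\phi_A\Big\|_{p,l}\lesssim\Big\|\sum_Ax_A\frac{\mathbf 1_A}{q_{A|j}}\Big\|_{p,l}.\tag{9}$$
*In particular, $\mathbb E_r|\phi_A|\lesssim\rho_A$. The symmetric statements hold for the name strata.*

*Proof.* If $k\ge3$ and $q_{A|l}>0$, then
$$\mathbb E_l\phi_A=q_{A|l}\,\mathbb E[\phi_A\xi_l\mid G\in A]=\frac{q_{A|l}}{q_{A|j}}(\Gamma_A^{-1}\Gamma_A)_{jl}=\mathbf 1\{l=j\}.$$
If $q_{A|l}=0$, the expectation is zero. Since $\xi_l\le4$ on $A$, we have $|\phi_A|\le4\sqrt k\,\delta^{-1}\mathbf 1_A/q_{A|j}$. The strata are disjoint, so (9) follows.

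If $k=2$, the contrast property is immediate from the definition. Let $f=\sum_Ax_A\mathbf 1_A/q_{A|j}$. Then $\mathbb E_j|f|=\sum_A|x_A|$ and $\mathbb E_r|f|=\sum_A|x_A|\rho_A$. Therefore, pointwise,
$$\Big|\sum_Ax_A\phi_A\Big|\le|f|+\delta^{-1}\sum_A|x_A|\min(1,\rho_A)\le|f|+\delta^{-1}\min_l\mathbb E_l|f|.$$
Taking norms gives (9). ∎

*Variance.* Split $w_{jr}=w'+w''$, where $w''$ collects the edges at the root. Let
$$w^\circ(g,s)=\sum_{A}\sum_{B\ne o}\theta(A,B)\,\frac{\mathbf 1_A(g)\mathbf 1_B(s)}{q_{A|j}\,q_{B|r}}.$$
Given $R=l$, the variables $G$ and $S$ are independent. We may thus apply (9) in $g$ for fixed $s$, and then in $s$ for fixed $g$, to obtain $\mathbb E_l[(w')^2]\lesssim\mathbb E_l[(w^\circ)^2]$. Averaging over $l$ and using (4),
$$\mathbb E[(w')^2]\lesssim\mathbb E[(w^\circ)^2]=\sum_A\sum_{B\ne o}\frac{\theta(A,B)^2}{c(A,B)}.$$
Since $|\psi_o|\le1/\delta$, a single application of (9) gives $\mathbb E[(w'')^2]\lesssim\sum_A\theta(A,o)^2/c(A,o)$. Hence $\mathbb E[w_{jr}^2]\lesssim\mathcal E(\theta)$.

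*Bias.* Put $U_A=q_r\mathbb E_r[\phi_A\alpha_r]$ and $V_B=q_j\mathbb E_j[\psi_B\beta_j]$, so that $V_o=L_{jr}$. By (2) and (5),
$$\mathbb E[w_{jr}Y]-\mathbb E[w_{jr}\iota_R]=\sum_{A,B}\theta(A,B)(U_A+V_B)=L_{jr}+\sum_{A\in Z_\varepsilon}D(A)U_A-\sum_{B\in Z_\varepsilon}D(B)V_B.$$
Using $|\alpha_r|,|\beta_j|\le1$ and the Cauchy–Schwarz inequality,
$$\big|\mathbb E[w_{jr}Y]-L_{jr}\big|\le\sum_{A\in Z_\varepsilon}D(A)\,\mathbb E_r|\phi_A|+\sum_{B\in Z_\varepsilon}D(B)\,\mathbb E_j|\psi_B|+\Delta\sqrt{\mathbb E[w_{jr}^2]}.\tag{10}$$
The inflows on $Z_\varepsilon$ are nonnegative and sum to one. By Lemma A.1, the two sums are therefore $\lesssim\varepsilon$. ∎

### A.3 Potentials and Random Walks

A *potential for $Z$* is a function $f$ from the vertices to $[0,1]$ with $f(o)=1$ and $f=0$ on $Z$. Its energy is
$$\mathcal D(f)=\sum_{A,B}c(A,B)\{f(A)-f(B)\}^2.$$
Write $c(x)$ for the total conductance at a vertex $x$.

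We use two standard facts about finite networks (Lyons and Peres, 2016, Chapter 2). First, the least energy of a unit flow to $Z$ equals $1/\min_f\mathcal D(f)$, where the minimum is over potentials for $Z$. Second, $\min_f\mathcal D(f)$ equals $c(o)$ times the probability that the walk reaches $Z$ before returning to $o$. The next lemma extends these facts to our networks.

**Lemma A.2.**

(a) *$c(o)\le1/\delta$, $\ c(A)\le2q_{A|j}/(\delta\rho_A)$, and $c(B)\le q_{B|r}/(\delta\rho_B)$.*

(b) *For any set $Z$ of strata, the infimum of the energies of unit flows to $Z$ equals $1/\min_f\mathcal D(f)$. In particular, $\Omega_{jr}(\varepsilon)\ge\delta$.*

(c) *$\sup_{\varepsilon>0}\Omega_{jr}(\varepsilon)<\infty$ if and only if the walk is transient.*

*Proof.* (a) The denominator of (4) is at least $\delta q_{A|l}q_{B|l}$ for every $l$. Take $l=r$ to bound $c(A)$, where the root edge accounts for the factor of two. Take $l=j$ to bound $c(o)$ and $c(B)$.

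(b) Exhaust the network by finite induced subnetworks containing $o$, and let $C_n$ be the least energy of a potential in the $n$th. The $C_n$ increase to a limit $C$. Because flows have finite support, the infimum of their energies is $1/C$. Every potential has energy at least $C_n$ for all $n$. Conversely, a pointwise subsequential limit of the finite minimizers has energy at most $C$, by Fatou's lemma. The last claim follows from (a) on taking $f=\mathbf 1_{\{o\}}$.

(c) For a finite set $F\ni o$ containing no stratum with $\rho=0$, let $C_F$ be the least energy of a potential vanishing outside $F$. Such a potential vanishes on $Z_\varepsilon$ for small $\varepsilon$. Conversely, if $f$ is a potential for $Z_\varepsilon$, then
$$\mathcal D(f\mathbf 1_F)\le\mathcal D(f)+\sum_{x\notin F\cup Z_\varepsilon}c(x).$$
By (a), the last sum tends to zero as $F$ increases. Hence $\inf_FC_F=\inf_\varepsilon1/\Omega_{jr}(\varepsilon)$.

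Contracting the complement of $F$ to one vertex shows that $C_F/c(o)$ is the probability of leaving $F$ before returning to $o$. As $F$ increases, this decreases to the probability of never returning. ∎

### A.4 Proof of Theorem 3.2

Write $\sigma^2=N^{-1}+\Delta^2$, and let $\Psi_{jr}$ denote the infimum in (8).

*Upper bound.* For each pair, choose $\varepsilon$ and a unit flow $\theta$ to $Z_\varepsilon$ with $\sigma^2\mathcal E(\theta)+\varepsilon^2\le2\Psi_{jr}$. By Proposition 3.1, the sample mean of $w_{jr}Y$ estimates $L_{jr}$ with mean squared error $\lesssim\Psi_{jr}$. The sample mean of $\psi_rY$ has variance at most $1/(\delta^2N)$, and $\Psi_{jr}\ge\delta/N$ by Lemma A.2(b). Proposition 2.1 now gives the bound for (7).

*Lower bound.* We compare each alternative with the null model in which $Y$ is a fair coin independent of $(R,G,S)$. Suppose that an admissible alternative moves some $\mu_r$ by $b$, and that its observed distribution has $\chi^2$-divergence at most $1/N$ from the null. The divergence between the two samples is then at most $e-1$, so Le Cam's two-point method gives $M(N,\Delta)\gtrsim b^2$ (Tsybakov, 2009, Theorem 2.2).

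All our alternatives have binary outcomes with success probability $1/2+h_R(G,S)$. The divergence of such an alternative is $4\,\mathbb E[\bar h^2]$, where $\bar h=\sum_lP_lh_l$.

**Step 1: $M(N,\Delta)\gtrsim\sigma^2$.** The constant $h_l=1/(2\sqrt N)$ gives $M\gtrsim1/N$. Next take $h_l=\Delta(\mathbf 1\{l=r\}-P_r)$, with $r$ attaining the maximum in Assumption REL. Then $\bar h=0$, and Assumption INT holds because $|h_l|\le\Delta$. The mean $\mu_r$ moves by $\Delta\,\mathbb E[P_r(1-P_r)]/q_r\ge\delta\Delta$. Thus $M\gtrsim\Delta^2$.

**Step 2: choice of potential.** Fix $j\ne r$ and let
$$\varepsilon_*=\inf\{\varepsilon>0:\sigma^2\Omega_{jr}(\varepsilon)\le\varepsilon^2\}.$$
This is finite because the root has a grounded neighbor for large $\varepsilon$. Monotonicity of the resistance gives $\Psi_{jr}\le2\varepsilon_*^2$. If $\varepsilon_*\le68\sigma$, Step 1 already shows that $M\gtrsim\Psi_{jr}$. Otherwise put $\varepsilon=\varepsilon_*/2$. By Lemma A.2(b), there is a potential $f$ for $Z_\varepsilon$ with
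$$\sqrt{\mathcal D(f)}\le\sigma/\varepsilon\le1/34.\tag{11}$$

**Step 3: the tapered perturbation.** Regard $f$ as a function of $g$ and as a function of $s$, constant on strata and zero on strata that are not vertices. With $t=\delta\varepsilon/64$, define
$$h_r=t\,f(G)\frac{u_j}{q_ju_r},\qquad h_j=-t\,f(S)\frac{v_r}{q_rv_j},\qquad h_l=0\quad(l\ne j,r).$$
Each expression is read as zero where its factor $f$ is zero. On an ungrounded vertex $A$,
$$\frac{u_j}{q_ju_r}\le\frac{16}{q_r\rho_A}\le\frac{16}{\delta\varepsilon}.$$
Thus $|h_r|\le1/4$, and likewise $|h_j|\le1/4$. By (1),
$$\bar h=t\,\frac z\lambda\,\{f(G)-f(S)\},\qquad z=\frac{u_jv_r}{q_jq_r}.$$

Consider a cell $A\times B$ of positive probability. Each of $z$ and $\lambda$ varies on it by a factor of at most 16. Their integrals over the cell, under the product of the marginal distributions, are $q_{A|j}q_{B|r}$ and $\mathbb P(G\in A,S\in B)$. The integral of $z^2/\lambda$ is therefore at most $256\,c(A,B)$, and it is zero unless $A$ and $B$ are both vertices. Summing over cells and using (11),
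$$\mathbb E[\bar h^2]\le256\,t^2\,\mathcal D(f)\le\sigma^2/16.\tag{12}$$

Since $c(A,o)=q_{A|j}^2/\mathbb P(G\in A)$, the Cauchy–Schwarz inequality gives
$$1-\mathbb E_jf(G)=\sum_Aq_{A|j}\{1-f(A)\}\le\sqrt{\mathcal D(f)}.$$
Moreover, $\mathbb E_rh_r=(t/q_r)\,\mathbb E_jf(G)$, and (12) gives $|\mathbb E_r\bar h|\le16(t/q_r)\sqrt{\mathcal D(f)}$. Hence
$$\mathbb E_rh_r-|\mathbb E_r\bar h|\ge\frac t{q_r}\Big(1-17\sqrt{\mathcal D(f)}\Big)\ge\frac t2.\tag{13}$$

**Step 4: the alternatives.** If $\Delta^2\le1/N$, use success probability $1/2+h_R$. It has no interaction, and by (12) its divergence is at most $\sigma^2/4\le1/N$.

If $\Delta^2>1/N$, use $1/2+h_R-\bar h$, which lies in $[0,1]$. Its observed distribution equals that of the null. Its interaction has mean square at most $\mathbb E[\bar h^2]\le\Delta^2$, because each $h_l$ is additive.

In both cases, (13) shows that $\mu_r$ moves by at least $t/2$. Thus $M\gtrsim\varepsilon_*^2\gtrsim\Psi_{jr}$. ∎

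### A.5 Proof of Corollary 3.3

By Lemma A.2(c), statement 1 says that all resistances are bounded. Theorem 3.2 then gives statement 4, which implies statement 2. Conversely, for every pair and every $\varepsilon_0>0$, the theorem gives
$$N\,M(N,0)\gtrsim\min\{\Omega_{jr}(\varepsilon_0),\,N\varepsilon_0^2\}.$$
Letting $N\to\infty$ shows that statement 2 implies statement 1.

Under statement 1, choose unit flows to $Z_{1/n}$ with bounded energies. By Proposition 3.1, their weights are bounded in $L^2$ of the fixed distribution of $(G,S)$. A subsequence therefore converges weakly to some $w_{jr}$. For every outcome without interaction, the bias bound then gives $\mathbb E[w_{jr}Y]=L_{jr}$. The weights in (7) thus satisfy statement 3. Finally, statement 3 implies statement 2 on taking sample means. ∎

### A.6 Proof of Theorem 4.1

**Step 1: strata.** The compositions are almost surely positive and have full-dimensional support, so Assumption REL holds. Write $\log_2(u_l/u_1)=n_l+z_l$, with $n_l\in\mathbb Z$ and $z_l\in[0,1)$. Stratify locations by $(n_l)$, and stratify names in the same way. Each $u_l$ varies by a factor of at most 4 on a stratum.

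The change of variables to log-ratios has Jacobian proportional to $\prod_lu_l$, so the log-ratios have density $\asymp\prod_lu_l^{\gamma_l}$. A stratum therefore has probability of this order, and $(z_2,\dots,z_k)$ has conditional density $\asymp1$ on the unit cube.

On a stratum, $\xi_l=C_l\,\xi_1\,2^{z_l}$ with constants $C_l\asymp1$, and $\xi_1\in[1/4,4]$. The functions $1,2^{z_2},\dots,2^{z_k}$ are linearly independent on the cube. Hence, uniformly over strata and $b\in\mathbb R^k$,
$$b^\top\Gamma_Ab\asymp\int\Big(\sum_lb_lC_l2^{z_l}\Big)^2dz\asymp|b|^2.$$
This proves Assumption RNK.

**Step 2: conductances.** Fix $j\ne r$. Label a location stratum by $x=(n_j-n_l)_l$, so that $x_j=0$ and $u_l/u_j\asymp2^{-x_l}$. Similarly, label a name stratum by $y\in\mathbb Z^k$ with $y_r=0$ and $v_l/v_r\asymp2^{-y_l}$. Then $q_{x|l}\asymp2^{-x_l}q_{x|j}$ and $q_{y|l}\asymp2^{-y_l}q_{y|r}$, so (4) gives
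$$c(x,y)\asymp q_{x|j}\,q_{y|r}\,2^{\min_l(x_l+y_l)},\qquad c(x,o)\asymp u_j\,q_{x|j}.\tag{14}$$

Define the summable sequence $b_\gamma(p)=2^{-\gamma p}$ for $p\ge0$ and $b_\gamma(p)=2^{p/k}$ for $p<0$. We have $q_{x|j}\asymp u_j\prod_lu_l^{\gamma_l}$, together with $u_l\lesssim\min(1,2^{-x_l})$ and $u_j\lesssim2^{\min_lx_l}$. It follows that
$$q_{x|j}\lesssim\prod_{l\ne j}b_{\gamma_l}(x_l),\qquad\text{and likewise}\qquad q_{y|r}\lesssim\prod_{l\ne r}b_{\eta_l}(y_l).\tag{15}$$
For labels with nonnegative entries, $u_j\asymp v_r\asymp1$ and both bounds hold with $\asymp$.

Call $x_r$ and $y_j$ the *heights* of the strata, so that $\rho\asymp2^{-\text{height}}$. Let $\Omega_n$ be the resistance from the root to the strata of height at least $n$. We claim that, as $n\to\infty$,
$$\Omega_n\asymp\begin{cases}\sum_{m=1}^nm^{-d}\,2^{(\tau-1)m}&\text{if }\tau-1<\zeta,\\ n^{-d-1}\,2^{\zeta n}&\text{if }\tau-1=\zeta,\\ 2^{\zeta n}&\text{if }\tau-1>\zeta.\end{cases}\tag{16}$$

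**Step 3: upper bounds in (16).** Put $T_j=0$ and $T_r=1$. For each other $l$, put $T_l=1$ if $\gamma_l<\eta_l$ and $T_l=0$ if $\gamma_l>\eta_l$. Draw the remaining $d$ coordinates independently and uniformly from $[0,1]$. Define
$$x^m_l=\lfloor mT_l\rfloor,\qquad y^m_l=m-x^m_l.$$
Both strata have height $m$, and $\gamma\cdot x^m+\eta\cdot y^m=\tau m$.

Average the unit flows along the random path $o,x^0,y^0,x^1,y^1,\dots,x^n$. By (14) and (15), the edges $(x^m,y^m)$ and $(x^{m+1},y^m)$ have conductance $\asymp2^{(1-\tau)m}$. The heights of an edge determine its position in the path, so its current in absolute value is the probability that it is used. For $m\ge1$, these probabilities are at most $m^{-d}$, and they sum to one at each position. The energy is therefore
$$\lesssim\sum_{m=1}^nm^{-d}\,2^{(\tau-1)m}.$$
This gives the first case.

For the third case, let $e_l$ denote a coordinate vector. If $\zeta=\gamma_r$, use the edge from $o$ to $x=ne_r$. Otherwise use the path from $o$ through $x=0$ to $y=ne_j$. The energy is $\asymp2^{\zeta n}$.

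For the second case, draw an independent integer $m^*$ uniformly from $[n/4,n/2]$. If $\zeta=\gamma_r$, follow the random path to $y^{m^*}$ and then move to $x^{m^*}+(n-m^*)e_r$. Otherwise follow it to $x^{m^*}$ and then move to $y^{m^*}+(n-m^*)e_j$. The last edge has conductance
$$\asymp2^{(1-\tau)m^*-\zeta(n-m^*)}=2^{-\zeta n},$$
and each possible last edge has probability $\lesssim n^{-d-1}$. The last edges thus contribute $\lesssim n^{-d-1}2^{\zeta n}$ to the energy. The earlier edges contribute only $\lesssim2^{\zeta n/2}$.

**Step 4: lower bounds in (16).** If $\tau<1$, Lemma A.2(b) suffices. Otherwise, let $C(p,p')$ be the total conductance between locations of height $p$ and names of height $p'$. For any integer $i$,
$$2^i\le1+\sum_{m\ge1}2^m\,\mathbf 1\{i\ge m\}.$$
For $m\ge1$, summing geometric series gives
$$\sum_{x_l+y_l\ge m}b_{\gamma_l}(x_l)\,b_{\eta_l}(y_l)\lesssim m^{\mathbf 1\{\gamma_l=\eta_l\}}\,2^{-m\min(\gamma_l,\eta_l)}.$$
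Apply the first inequality to the minimum in (14), use (15), and apply the second inequality to each $l\ne j,r$. The result is
$$C(p,p')\lesssim b_{\gamma_r}(p)\,b_{\eta_j}(p')+\sum_{m=1}^{\min(p,p')}m^d\,2^{(1-\tau)m}\,2^{-\gamma_r(p-m)-\eta_j(p'-m)}.\tag{17}$$
The total conductance between the root and the locations of height $p$ is $\lesssim b_{\gamma_r}(p)$.

If $\tau>1$, let $f$ equal one at the root and at heights below $n$, and zero elsewhere. Summing over the edges on which $f$ changes gives
$$\mathcal D(f)\lesssim2^{-\zeta n}+\sum_{m=1}^{n-1}m^d\,2^{(1-\tau)m-\zeta(n-m)}.$$
In the three cases of (16), this has order $n^d2^{(1-\tau)n}$, $n^{d+1}2^{-\zeta n}$ and $2^{-\zeta n}$, respectively. Since $\Omega_n\ge1/\mathcal D(f)$, the lower bounds follow.

If $\tau=1$, put $H_n=\sum_{m=1}^nm^{-d}$ and give each stratum of height $p$ the potential
$$\Phi(p)=\frac1{H_n}\sum_{\max(p,0)<i\le n}i^{-d}.$$
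We always have $|\Phi(p)-\Phi(p')|\le|p-p'|/H_n$. If $p,p'\ge m\ge1$, the bound improves to $|p-p'|\,m^{-d}/H_n$, and the difference is zero if $m\ge n$. The sequences $b_\gamma$ have finite second moments, so (17) and the bound at the root yield
$$\mathcal D(f)\lesssim H_n^{-2}\Big(1+\sum_{m=1}^nm^d\,m^{-2d}\Big)\lesssim H_n^{-1}.$$
This completes the proof of (16).

**Step 5: risks.** For $n=\lfloor\log_2(1/\varepsilon)\rfloor$ and a fixed integer $n_0$, we have $\Omega_{n-n_0}\le\Omega_{jr}(\varepsilon)\le\Omega_{n+n_0}$. Thus (16) gives the resistance column of the table.

If $\tau\le1$, take $\varepsilon=N^{-1/2}$ in (8) for the upper bound on the risk. For the lower bound, every $\varepsilon$ satisfies either $\varepsilon^2\ge N^{-1/2}$ or $\Omega_{jr}(\varepsilon)\ge\Omega_{jr}(N^{-1/4})$.

If $\tau>1$, the two terms in (8) are monotone in opposite directions. They have the same order at $\varepsilon=(N\log^aN)^{-1/(2+\nu)}$, which gives the last row. ∎

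### A.7 Proof of Corollary 4.2 and the Remarks That Follow It

Here $\gamma_l=\kappa_Gq_l$ and $\eta_l=\kappa_Sq_l$. If $\kappa_G=\kappa_S=\kappa$, every pair has $\tau=\kappa$ and $d=k-2$. If $\kappa_G>\kappa_S$, then $d=0$ and $\tau=q_r\kappa_G+(1-q_r)\kappa_S$, which is largest when $q_r=q_{\max}$. The remaining case is symmetric. Theorem 4.1 now gives the corollary.

For the remark on finite tables, let $k=2$ and replace $G$ and $S$ by their stratum labels. On each side, pool the labels at or beyond $\pm\lceil\log_2N\rceil$ into a single cell. Within each racial group, the probability of a pooled cell is comparable to that of its first stratum, because the stratum probabilities decay geometrically. Assumption REL holds uniformly for large $N$.

With single cells as strata, the new network is thus, up to constant factors, a finite induced part of the old one. Deleting vertices cannot lower a resistance, and this part contains every flow used to attain the risks in Step 5. Theorem 3.2 therefore gives the same rates.

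For logistic-normal compositions, no stratum has $\rho=0$, and $\mathbb E[1/u_r]$ and $\mathbb E[1/v_j]$ are finite. The Cauchy–Schwarz inequality gives
$$\sum_A\frac{q_{A|j}}{\rho_A}=\sum_A\frac{q_{A|j}^2}{q_{A|r}}\le\frac{q_r}{q_j^2}\,\mathbb E\Big[\frac{u_j^2}{u_r}\Big]<\infty,$$
and similarly for names. By Lemma A.2(a), $\sum_xc(x)<\infty$. The walk is irreducible and has the finite invariant measure $c(\cdot)$, so it returns to the root almost surely. ∎
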